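# Byzantine Relays in Deep Trees of Odd Degree: Blinding at the von Neumann Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed detection in a tree whose nodes are independently Byzantine with probability $\alpha$. A Byzantine may rewrite the whole vector that it forwards, but it sees only that vector and does not know the hypothesis. For odd degree $d\ge3$ and identical noisy binary sensors at the leaves, we find the large-depth limits of the worst-case error probability and error exponent of a fusion center (FC) that knows the attack strategy. The limits do not depend on the sensors. The FC becomes blind exactly at the noise threshold for reliable computation by formulas of $d$-input gates, which is $1/6$ for $d=3$. If the FC must commit to its fusion rule first, it is blind above a strictly smaller threshold, $1/9$ for $d=3$, and this threshold is sharp for sufficiently accurate sensors. Between the two thresholds, every attack on a deep tree is withstood by some fusion rule, yet every fusion rule is reduced to guessing by some attack.

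## I. Introduction

In a tree network, sensor decisions reach the fusion center (FC) through a hierarchy of relays. A compromised relay, called a *Byzantine*, holds all the decisions of its subtree at once. It can use them to estimate the hypothesis and then forward a forged vector. Its estimate, however, rests on data that Byzantines below it may already have forged. We ask how many such relays it takes to blind the FC of a deep tree.

### A. Related Work

In parallel networks, the critical fraction of independent Byzantines is one half [3], [4]. Kailkhura et al. extended this analysis to trees [1], [2]. In [1], Byzantines flip bits one at a time, no path contains two Byzantines, and performance is measured by a sum of per-bit divergences. Below the blinding point, always flipping is then optimal. We keep the forwarding architecture of [1] and lift both restrictions on the attacker. Bits that share a relay are dependent, so we work with their joint law.

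With independent placement and symmetric sensors at the leaves, always flipping produces a noisy observation of the broadcast process on a $d$-ary tree. Information then survives exactly when $d(1-2\alpha)^2>1$, the Kesten–Stigum condition [6], [7]. Moitra, Perry and Wein [8] showed that a semirandom adversary can move this threshold, and Hopkins and Li [11] studied adversarial leaves. Recursive majority against an all-knowing adversary that controls random subtrees is analyzed in [8], [9]. Its error follows the recursion of bootstrap percolation [10], and a matching attack comes from Huber's least favorable distributions [5]. We claim no novelty for adversaries that know the hypothesis.

Our main threshold is known from another problem. It goes back to von Neumann [12], and it is the largest tolerable noise for formulas of odd fan-in, as shown by Hajek and Weller [13] and Evans and Schulman [14]. It is also the point where recursive majority fails in the broadcast process [15]. Those impossibility results concern one-bit messages. They do not cover our setting, where honest relays discard nothing and the FC may use any rule.

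The distinction between a learner who knows the attack and one who does not appears, for data injection, in [16]. To our knowledge, no sharp threshold was known for relays that rewrite arbitrarily but see only their own input.

### B. Main Contributions

- For regular trees of any depth, we bound performance below under every attack. For symmetric sensors that satisfy an explicit margin condition, one attack meets the bound under all detection criteria at once (Theorem 1).
- For odd degree and identical sensors at the leaves, we find the limiting error, exponent and blinding threshold when the FC knows the attack (Theorem 2).
- The same threshold holds when all nodes sense, in the weak-sensor limit (Corollary 1). For even degree we obtain bounds that agree to leading order as $d\to\infty$ (Proposition 1).
- In the setting of Theorem 2, an FC that commits first is blind above the bootstrap percolation threshold, although no Byzantine is told the hypothesis. For sufficiently accurate sensors we find the limiting value at and below that threshold (Theorem 3).

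Section II gives the model, and Section III constructs the attack. Sections IV and V treat the two orders of play in deep trees. Section VI concludes.

## II. System Model

The FC has $N_1$ children at level 1, each heading a *branch*. A node at level $k<K$ has $a_k\ge2$ children, and the leaves are at level $K$.

### A. Operation of the Nodes

The hypotheses are $H_0$ and $H_1$. Every leaf has a sensor. At each interior level, either all nodes have sensors or all are pure relays. A sensor at level $k$ makes a binary decision with false alarm and detection probabilities $0<P_{fa}^k<P_d^k<1$. It is *symmetric* if $P_d^k=1-P_{fa}^k$. Decisions are independent given the hypothesis.

The *input* of a node is its own decision, if any, concatenated with the outputs of its children. An honest node outputs its input.

### B. Byzantine Attack Model

A node at level $k$ is Byzantine with probability $\alpha_k\in(0,1/2)$, independently of everything else. An *attack* $W$ assigns to each node $v$ a channel $W_v$ from inputs to binary strings of the same length. If $v$ is Byzantine, it applies $W_v$ using private randomness. When its input has law $P_\theta$ under $H_\theta$, its output therefore has law

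$$R_\theta=(1-\alpha_k)P_\theta+\alpha_kP_\theta W_v. \tag{1}$$

No node is told the hypothesis or which other nodes are Byzantine.

### C. Hypothesis Testing at the Fusion Center

The FC does not know which nodes are Byzantine. Branches are independent given the hypothesis, so we study one branch, with output laws $(R_0,R_1)$. Let $A(\varphi,W)=P_D-P_F$ be the *advantage* of a randomized fusion rule $\varphi$. Its error probability under equal priors is $(1-A)/2$. Define

$$V_K=\min_W\max_\varphi A(\varphi,W),\qquad U_K=\max_\varphi\min_W A(\varphi,W),\qquad D_K=\inf_W D(R_0\|R_1).$$

In $V_K$ and $D_K$ the FC knows the attack strategy. In $U_K$ it commits first. The least Kullback–Leibler divergence of the whole network is $N_1D_K$. By Stein's lemma [18], $D_K$ is the worst missed detection exponent per branch when all branches are attacked alike.

An *experiment* is a pair $P=(P_0,P_1)$ of laws on a finite set. Write

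$$Q=\frac{P_0+P_1}{2},\qquad s=\frac{P_1-P_0}{P_1+P_0},\qquad T(P)=\mathbb E_Q|s|,\qquad \lambda(b)=\log\frac{1+b}{1-b},$$

where $s$ is defined on the support of $Q$. Thus $T(P)$ is the total variation distance, which is the largest advantage, and $\lambda(s)$ is the log-likelihood ratio.

The signs $+$ and $-$ stand for $H_1$ and $H_0$. A *bit of bias* $b$ is a sign that is correct with probability $(1+b)/2$ under each hypothesis. Its divergence is $b\lambda(b)$. An experiment is *flat with bias* $b$ if $|s|\equiv b$. For $b>0$, the identity $\mathbb E_Qs=0$ then shows that the sufficient statistic $\operatorname{sign}s$ is a bit of bias $b$.

## III. Optimal Byzantine Attack

We first bound the damage that any attack can do. Since an attack may treat the hypotheses asymmetrically, we track the *balanced advantage*

$$\beta(P)=\max_{|\psi|\le1}\min\{\mathbb E_1\psi,-\mathbb E_0\psi\}=\min_{0\le\pi\le1}\|\pi P_1-(1-\pi)P_0\|_1. \tag{2}$$

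The equality is the minimax theorem. It shows that $\beta(P)>0$ whenever $P_0\ne P_1$.

A bit of bias $b>0$ can be simulated from $P$ if and only if $\beta(P)\ge b$. Necessity is clear. For sufficiency, take $\psi$ with $y=\mathbb E_1\psi\ge b$ and $x=\mathbb E_0\psi\le-b$. Then $y-x\ge2b+|x+y|$, so $\psi'=b(2\psi-x-y)/(y-x)$ takes values in $[-1,1]$. Its means are $\pm b$, and we output $+$ with probability $(1+\psi')/2$.

**Lemma 1.** *If a node is Byzantine with probability $\alpha$, its input $P$ and output $R$ satisfy $\beta(R)\ge(1-2\alpha)\beta(P)$.*

*Proof.* Let $\mu=\pi P_1-(1-\pi)P_0$. A channel does not increase the $\ell_1$ norm, so (1) gives

$$\|\pi R_1-(1-\pi)R_0\|_1\ge(1-\alpha)\|\mu\|_1-\alpha\|\mu W_v\|_1\ge(1-2\alpha)\|\mu\|_1.$$

Minimize over $\pi$. ∎

For a symmetric input, flipping every bit attains this bound at one node. It still leaves some outputs more reliable than others, which the FC can exploit at the next level. The following attack also removes that reliability information.

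**Lemma 2.** *Consider a node that is Byzantine with probability $\alpha$ and whose input satisfies $Q(s>0)=Q(s<0)=1/2$. Put $T=T(P)$. Suppose the node has a guess $G$ that is a bit of bias $t\ge0$, and that $b=(1-\alpha)T-\alpha t$ satisfies $0\le b\le\min|s|$. Then*

$$\nu_\pm(y)=\frac{2Q(y)(|s(y)|-b)}{\alpha(T+t)}\,\mathbf 1\{\pm s(y)>0\} \tag{3}$$

*are probability laws. If the node, when Byzantine, sends a sample from $\nu_{-G}$, its output is flat with bias $b$.*

*The guess $G=\operatorname{sign}s$, computed from the input, has $t=T$ and gives $b=(1-2\alpha)T$.*

*Proof.* Each of the sets $\{\pm s>0\}$ has $Q$-mass $1/2$ and contributes $T/2$ to $\mathbb E_Q|s|$. Since $T-b=\alpha(T+t)$, both measures in (3) have mass one.

On $\{s>0\}$,

$$R_1=(1-\alpha)Q(1+s)+\alpha\tfrac{1-t}{2}\nu_+,\qquad R_0=(1-\alpha)Q(1-s)+\alpha\tfrac{1+t}{2}\nu_+.$$

Using $t+b=(1-\alpha)(T+t)$, we get

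$$R_1-R_0-b(R_1+R_0)=2(1-\alpha)Q(s-b)-\alpha(t+b)\nu_+=0.$$

The calculation on $\{s<0\}$ is symmetric. Finally, $P_1(s>0)=P_0(s<0)=(1+T)/2$. ∎

The case $t=1$ is an instance of Huber's construction [5]. The case $t=T$ needs no knowledge of the hypothesis and matches Lemma 1 exactly.

Let $\sigma_k$ be the balanced advantage of a level-$k$ sensor, with $\sigma_k=0$ for pure relays. For a symmetric sensor, $\sigma_k=P_d^k-P_{fa}^k$. Let $T_k(b)$ be the total variation distance for $a_k+1$ conditionally independent bits, one of bias $\sigma_k$ and the others of bias $b$. Define

$$b_K=(1-2\alpha_K)\sigma_K,\qquad b_k=(1-2\alpha_k)T_k(b_{k+1}). \tag{4}$$

All these numbers lie in $(0,1)$.

**Theorem 1.** *(a) Under every attack, a bit of bias $b_1$ can be simulated from the branch output. Hence $V_K\ge b_1$ and $D_K\ge b_1\lambda(b_1)$.*

*(b) Suppose all sensors are symmetric and*

$$\lambda(b_k)\le\min_{0\le j\le a_k}\bigl|\lambda(\sigma_k)+(a_k-2j)\lambda(b_{k+1})\bigr|\qquad(1\le k<K). \tag{5}$$

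*Then some attack makes the branch output flat with bias $b_1$, and both bounds are equalities. This attack is least favorable in the Blackwell order: its output can be simulated from the output of any other attack.*

*Proof.* (a) We show by induction from the leaves that every level-$k$ output has $\beta\ge b_k$. At the leaves this is Lemma 1.

At level $k<K$, simulate a bit of bias $b_{k+1}$ from each child's output and a bit of bias $\sigma_k$ from the node's own decision. These bits are independent given the hypothesis. Their maximum likelihood test, with fair tie-breaking, has advantage $T_k(b_{k+1})$, and its two error probabilities are equal by symmetry. The input therefore has $\beta\ge T_k(b_{k+1})$. Lemma 1 completes the step, and data processing gives the two bounds.

(b) Byzantine leaves flip their bits, which gives bias $b_K$. Suppose the outputs at level $k+1$ are flat with bias $b_{k+1}$. The log-likelihood ratio of a level-$k$ input is then a sum of one term $\pm\lambda(\sigma_k)$ and $a_k$ terms $\pm\lambda(b_{k+1})$. Its law under $Q$ is symmetric, and (5) says that $|s|\ge b_k>0$. Lemma 2 with $G=\operatorname{sign}s$ makes the output flat with bias $b_k$. The last assertion follows from (a). ∎

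For pure relays of odd degrees, (5) reduces to $b_1\le b_2\le\dots\le b_K$.

As a second example, let every node carry the same symmetric sensor, with $a_k=a$ and $\alpha_k=\alpha$. If $(a+1)\lambda((1-2\alpha)\sigma)\le\lambda(\sigma)$, then (5) holds with every $b_k=(1-2\alpha)\sigma$. The whole network is then worth exactly as much as its first level.

## IV. Blinding a Deep Tree

A *relay tree* has $a_k=d$, $\alpha_k=\alpha$, pure relays in the interior, and leaf sensors $(P_d,P_{fa})$ that do not depend on $K$. The sensors need not be symmetric. Put $\Delta=P_d-P_{fa}$.

For odd $d\ge3$, let $M(b)$ be the bias of the majority of $d$ independent bits of bias $b\in[-1,1]$. Differentiating the binomial tail gives

$$M'(b)=c_d(1-b^2)^{(d-1)/2},\qquad c_d=\frac{d}{2^{d-1}}\binom{d-1}{(d-1)/2}.$$

Hence $f=(1-2\alpha)M$ is increasing and strictly concave on $[0,1]$, with $f(0)=0$ and $f(1)<1$. Let $b^*$ be its largest fixed point. The iterates $f^j(b)$ converge to $b^*$ for every $b\in(0,1]$, and $f^j(1)$ is decreasing. Moreover, $b^*>0$ if and only if $f'(0)>1$, that is,

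$$\alpha<\alpha_d^*:=\frac12-\frac1{2c_d}. \tag{6}$$

This is the constant of [13], [14].

Theorem 1(b) does not cover asymmetric sensors, or sensors so weak that (4) increases toward the root. The attacker avoids both difficulties by leaving the lower levels alone.

Fix $m\ge1$, take $K>m$, and let all nodes at levels $m+1,\dots,K$ forward honestly. Call the $d^m$ outputs at level $m+1$ *blocks*. Each contains $n=d^{K-m-1}$ leaf decisions. The *frequency test* declares $+$ if the fraction of ones among them exceeds $(P_d+P_{fa})/2$, and $-$ otherwise. An *ideal block* has, under each hypothesis, the law of a block conditioned on this test being correct.

**Lemma 3.** *An ideal block is flat with bias $1$. Under either hypothesis, replacing all blocks by independent ideal blocks changes the law of anything computed from them by at most $\delta=d^me^{-n\Delta^2/2}$ in total variation.*

*Proof.* The two ideal laws have disjoint supports. By Hoeffding's inequality, each frequency test errs with probability at most $e^{-n\Delta^2/2}$. Apply a union bound and data processing. ∎

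**Theorem 2.** *In a relay tree of odd degree $d\ge3$, for all $0<P_{fa}<P_d<1$,*

$$\lim_{K\to\infty}V_K=b^*,\qquad \lim_{K\to\infty}D_K=b^*\log\frac{1+b^*}{1-b^*}.$$

*In particular, an FC that knows the attack can be asymptotically blinded if and only if $\alpha\ge\alpha_d^*$.*

*Proof.* Here $T_k=M$, so (4) gives $b_1=f^{K-1}(b_K)\to b^*$. Theorem 1(a) yields both lower bounds.

For the upper bounds, fix $m$ and first suppose that the blocks are ideal. If the children of a node have flat outputs of bias $b>0$, its input has $T=M(b)$ and a symmetric law of $s$ under $Q$. Since $d$ is odd, the input also has $|s|\ge b$. Thus, whenever $f(b)\le b$, Lemma 2 with $G=\operatorname{sign}s$ makes the output flat with bias $f(b)$. Starting from $b=1$, this applies at each of the levels $m,\dots,1$. The branch output is flat with bias $f^m(1)$.

Use the same channels on the real blocks, forwarding unchanged any input of ideal probability zero. Lemma 3 gives $V_K\le f^m(1)+2\delta$. Let $K\to\infty$ and then $m\to\infty$.

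Divergence is not continuous in total variation, so the upper bound on $D_K$ needs a small change to this attack. It is given in Appendix A. ∎

We next let the interior nodes sense, as they do in [1].

**Corollary 1.** *In the setting of Theorem 2, give the interior nodes sensors with $P_d^k-P_{fa}^k\le\eta$. Then, for every $m\ge1$,*

$$b^*\le\liminf_{K\to\infty}V_K\le\limsup_{K\to\infty}V_K\le f^m(1)+d^m\eta.$$

*In particular, if all nodes have the same sensor, the lower and upper limits both tend to $b^*$ as $\Delta\to0$.*

*Proof.* The lower bound follows from Theorem 1(a) and $T_k\ge M$. For the upper bound, apply the preceding attack to the blocks, which now also contain interior decisions. Ignore the decisions made at levels $1,\dots,m$ and forward them unchanged. There are at most $d^m$ of them. Given the hypothesis they are independent of the rest of the output, so each adds at most $\eta$ to the total variation distance. For the last claim, let $\eta=\Delta\to0$ and then $m\to\infty$. ∎

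For even degree, ties prevent the flattening used above, and we obtain only bounds.

**Proposition 1.** *Consider a relay tree of even degree $d\ge4$. If $(1-2\alpha)c_{d-1}>1$, then $\liminf V_K>0$. If $d\ge8$ and $(1-2\alpha)c_{d-1}<1-\sqrt{2/(d+1)}$, then $V_K\to0$.*

*Proof.* See Appendix B. ∎

Since $c_d\sim\sqrt{2d/\pi}$, blinding sets in at $\alpha=\frac12-(1+o(1))\sqrt{\pi/(8d)}$ for degrees of either parity.

## V. Stackelberg Game with the Fusion Center as Leader

We now let the FC announce its fusion rule before the attack is chosen. The set of attacks is unchanged.

To bound $U_K$, we choose an attack at random and call the random choice a *key*. Every value of the key gives an attack in the sense of Section II-B. For every $\varphi$ we have $\min_WA(\varphi,W)\le\mathbb E A(\varphi,W)$. Hence $U_K$ is at most the total variation distance between the key-averaged output laws.

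**Lemma 4.** *Fix a keyed attack on levels $2,\dots,K$ of a relay tree, and let $P$ be the key-averaged input at level 1. Suppose a sign $G$, computed from this input and the key, satisfies*

$$\tau:=\Pr(G=+\mid H_1)-\Pr(G=+\mid H_0)>\frac{1-\alpha}{\alpha}\,T(P).$$

*Then $U_K=0$.*

*Proof.* Constant rules give $U_K\ge0$. If $T=T(P)=0$, the level-1 node simply forwards its input.

Otherwise, let $\mu_+$ and $\mu_-$ be the positive and negative parts of $(P_1-P_0)/T$. Both are probability laws. A Byzantine at level 1 sends a sample from $\mu_{-G}$ with probability $\rho=(1-\alpha)T/(\alpha\tau)<1$, and sends the zero string otherwise. After averaging over the key,

$$R_1-R_0=(1-\alpha)(P_1-P_0)-\alpha\rho\tau(\mu_+-\mu_-)=0.\qquad∎$$

With independent keys in the branches, this argument blinds the FC for every $N_1$.

### A. Analysis of the Game

For odd $d\ge3$, define

$$g(b)=(1-\alpha)M(b)-\alpha,\qquad u_j=g^j(1),\qquad \alpha_d^\circ=\max_{0\le b\le1}\frac{M(b)-b}{1+M(b)}.$$

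This is the bootstrap percolation recursion [8], [10], written in terms of bias. Since $g$ is increasing and $g(1)<1$, the sequence $u_j$ decreases.

On $[0,1]$ the function $g$ is strictly concave, with $g(0)<0$. It has a fixed point there if and only if $\alpha\le\alpha_d^\circ$. In that case, call the fixed points $u_-\le u_+$. The iterates of every $b\in(u_-,1]$ converge to $u_+$.

Since $g<f$ on $[0,1)$, we have $f(u_+)>u_+$, and so $u_+<b^*$. Taking $\alpha=\alpha_d^\circ$ shows that $\alpha_d^\circ<\alpha_d^*$.

The next lemma shows that Byzantines can pass the true hypothesis upward inside their forgeries. This is a subliminal channel in the sense of Simmons [17]. In the setting of Lemma 3, say that a node at level $m+1-j$ has *height* $j$.

**Lemma 5.** *In a relay tree of odd degree $d\ge3$, fix $1\le h\le m$ with $u_h\ge0$. There is a keyed attack on heights $1,\dots,h$ such that, under each hypothesis and as $K\to\infty$:*

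1. *the key-averaged outputs at height $h$ are jointly within $o(1)$, in total variation, of independent flat experiments of bias $u_h$;*
2. *the hypothesis can be recovered from the key and any one of these outputs with probability $1-o(1)$.*

*Proof.* First consider a reference system in which the blocks are ideal and each Byzantine is told the correct sign $G$. We have $u_0>u_1>\dots>u_h\ge0$. As in the proof of Theorem 2, but with $t=1$, Lemma 2 gives laws $\nu_{j,\pm}$ that make the outputs at height $j$ flat with bias $u_j$.

The key consists of independent strings $y_v^+\sim\nu_{j,+}$ and $y_v^-\sim\nu_{j,-}$ for each node $v$ of height $j\in\{1,\dots,h\}$. The two strings differ, since their laws have disjoint supports. A Byzantine $v$ sends $y_v^{-G}$. Its strings are independent of its input, and disjoint subtrees use disjoint parts of the key. After averaging over the key, the outputs at height $h$ are therefore conditionally independent and flat with bias $u_h$.

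Define a decoder for the output of $v$ recursively.

- At height $0$, apply the frequency test.
- At greater heights, return $-$ if the output is $y_v^+$, and $+$ if it is $y_v^-$.
- Otherwise, apply the first child's decoder to that child's part of the string.

Let $C$ be the event that some node of height $1,\dots,h$ receives one of its own two strings as input. Outside $C$, every decoder is correct, by induction on height. A Byzantine's output is decoded correctly by construction. An honest node's output equals its input, so its decoder passes to the true output of its first child.

To bound $\Pr(C)$, let $\kappa_j$ be the largest atom of the two key-averaged output laws at height $j$. With $p=\max\{P_d,1-P_{fa}\}<1$,

$$\kappa_0\le\frac{p^n}{1-e^{-n\Delta^2/2}}\to0.$$

The input laws at height $j+1$ have atoms at most $\kappa_j$. By (3) with $t=1$, we have $\alpha\nu_\pm\le2Q$. Hence $\kappa_{j+1}\le3\kappa_j$. There are at most $d^m$ nodes to consider, and each input is independent of that node's strings. Thus $\Pr(C)\le2d^m3^h\kappa_0\to0$.

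Now let each Byzantine obtain $G$ by decoding the output of its first child. This uses only its input and the key, and it changes nothing outside $C$. Finally, replace the ideal blocks by real ones using Lemma 3. ∎

**Theorem 3.** *Consider a relay tree of odd degree $d\ge3$ with $0<P_{fa}<P_d<1$, and let $\varepsilon=\max\{P_{fa},1-P_d\}$.*

*(a) If $\alpha>\alpha_d^\circ$, then $U_K=0$ for all sufficiently large $K$.*

*(b) If $\alpha\le\alpha_d^\circ$ and $(1-\alpha)(1-2\varepsilon)-\alpha>u_-$, then $U_K\to u_+>0$, and recursive majority is asymptotically optimal.*

*Proof.* (a) Since $g$ has no fixed point in $[0,1]$ and $u_1=1-2\alpha>0$, there is an $h\ge1$ with $u_h\ge0>u_{h+1}$. Thus $(1-\alpha)M(u_h)<\alpha$. Apply Lemma 5 with $m=h+1$. The level-1 input has $T\le M(u_h)+o(1)$, and decoding its first part gives $\tau=1-o(1)$. Lemma 4 applies for large $K$.

(b) Lemma 5 with $h=m$ gives $\limsup U_K\le u_m$ for every $m$, and $u_m\to u_+$.

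The lower bound is the usual argument for recursive majority [8], [9]. Call a leaf *good* if it is honest and its decision is correct. Call a relay good if it is honest and most of its children are good. By induction, the recursive majority of a good node's output is correct under every attack.

The quantity $2\Pr(\text{good})-1$ is at least $b=(1-\alpha)(1-2\varepsilon)-\alpha$ at the leaves, and it evolves by $g$ from each level to the next. Recursive majority therefore has advantage at least $g^{K-1}(b)$, which tends to $u_+$. ∎

Some condition on the sensors is needed in (b). Suppose $\Delta<\alpha^2/(1-\alpha)^2$. Let the key $w$ be uniform on $[0,1]$, let Byzantine leaves send Bernoulli$(w)$ bits, and let levels $2,\dots,K-1$ forward honestly. Given $w$, the bits that reach level 1 are i.i.d. Their parameter is uniform on an interval of length $\alpha$, which the hypothesis shifts by $(1-\alpha)\Delta$. Hence $T\le(1-\alpha)\Delta/\alpha$, while a frequency test that uses $w$ has $\tau\to1$. Lemma 4 then gives $U_K=0$ for large $K$.

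### B. An Illustrative Example

For $d=3$ we have $M(b)=(3b-b^3)/2$. Solving the fixed point equations gives

$$b^*=\sqrt{\frac{1-6\alpha}{1-2\alpha}}\quad\left(\alpha\le\tfrac16\right),\qquad u_\pm=\frac12\left(1\pm\sqrt{\frac{1-9\alpha}{1-\alpha}}\right)\quad\left(\alpha\le\tfrac19\right).$$

Since $u_-\le1/2$, the sensor condition of Theorem 3(b) holds for all $\alpha\le1/9$ when $\varepsilon<5/32$. This includes $P_d=0.9$ and $P_{fa}=0.1$. For these sensors the limit of $V_K$ vanishes continuously at $1/6$, whereas the limit of $U_K$ jumps from $1/2$ to $0$ at $1/9$.

At $\alpha=0.15$, an FC that knows the attack retains a limiting advantage of $0.378$ and an exponent of $0.301$ nats per branch. An FC that commits first can guarantee nothing.

The table compares the thresholds for sufficiently accurate symmetric sensors.

| $d$ | FC commits first, $\alpha_d^\circ$ | FC knows the attack, $\alpha_d^*$ | Byzantines always flip [6], [7] |
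|---|---|---|---|
| 3 | $1/9\approx0.111$ | $1/6\approx0.167$ | $0.211$ |
| 5 | $0.165$ | $7/30\approx0.233$ | $0.276$ |
| 7 | $0.199$ | $19/70\approx0.271$ | $0.311$ |

## VI. Conclusion

In a deep relay tree of odd degree, Byzantines that see only their own input can make each relay behave like a noisy majority gate. Against an FC that knows their strategy, they can asymptotically do no better. This determines the limiting error, the error exponent and the blinding threshold. Against a committed fusion rule, they can signal to one another through their forgeries and blind the FC at a strictly smaller fraction.

The exact threshold for even degree remains open. So does the value of the game with the FC as leader for sensors of intermediate quality.

## Appendix A: The Divergence Bound in Theorem 2

Fix $m$, and put $b=f^m(1)$ and $L=e^{\lambda(b)}$. Let $\tilde R$ and $R$ be the ideal and real branch outputs in the proof of Theorem 2. Take $K$ large enough that $\delta<1$.

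Change the level-1 channel so that, with probability $\delta$, it sends a sample from $\bar R=(R_0+R_1)/2$. The new output laws $R'_\theta$ are within $2\delta$ of $\tilde R_\theta$ in total variation, and

$$\alpha\delta\bar R\le R'_\theta\le3\bar R.$$

Let $\ell=\tilde R_0/\tilde R_1\in\{L,1/L\}$ on the ideal support, and $\ell=1$ elsewhere. Then $\tilde R_0=\ell\tilde R_1$ everywhere. On the support of $\bar R$, put $x=R'_0/(\ell R'_1)$, so that $x\le X:=3L/(\alpha\delta)$. We have

$$D(R'_0\|R'_1)=\sum R'_0\log\ell+\sum\ell R'_1\,x\log x.$$

The first sum is at most $b\lambda(b)+4\delta\log L$. For the second, use $x\log x\le(x-1)^+(1+\log X)$ together with

$$\sum(R'_0-\ell R'_1)^+\le\sum(R'_0-\tilde R_0)^++L\sum(\tilde R_1-R'_1)^+\le2\delta(1+L).$$

The second sum is thus at most $2\delta(1+L)(1+\log X)$, which tends to zero as $K\to\infty$. Hence $\limsup D_K\le b\lambda(b)$. Let $m\to\infty$. ∎

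## Appendix B: Proof of Proposition 1

Let $M$ now refer to the majority of $d-1$ bits. When $d$ votes are not tied, their majority agrees with that of the first $d-1$ votes. Hence $T_k=M$, and the first claim follows from Theorem 1(a).

For the second claim, put $\zeta=\sqrt{2/(d+1)}<1/2$ and $\rho=(1-2\alpha)c_{d-1}/(1-\zeta)<1$. Say that an experiment has *type* $(z,b)$, with $b>0$, if $|s|\in\{0,b\}$ and $Q(s=0)=z$. It is equivalent to a bit of bias $b$ erased with probability $z$. Ideal blocks have type $(0,1)$.

Suppose the children of a node have type $(z,b)$ with $z\le\zeta$. The input then has a symmetric law of $s$ under $Q$, satisfies $|s|\ge b$ wherever $s\ne0$, and has $T\le M(b)\le c_{d-1}b$.

The event $\{s=0\}$ has the same probability $z'$ under both hypotheses. Let $J\sim\operatorname{Bin}(d,1-z)$ count the unerased bits. From $\binom{2j}{j}4^{-j}\le(2j+1)^{-1/2}$ and Jensen's inequality,

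$$z'\le\mathbb E(J+1)^{-1/2}\le\Bigl(\mathbb E\frac1{J+1}\Bigr)^{1/2}\le\bigl((d+1)(1-z)\bigr)^{-1/2}\le\zeta.$$

Let a Byzantine forward inputs with $s=0$ unchanged. On the other inputs, let it apply Lemma 2 with $G=\operatorname{sign}s$ to the experiment conditioned on $s\ne0$. That experiment has the same function $s$ and total variation distance $T/(1-z')$. The lemma applies because

$$b'=\frac{(1-2\alpha)T}{1-z'}\le\rho b\le b.$$

The output has type $(z',b')$. After $m$ levels, Lemma 3 gives $V_K\le\rho^m+2\delta$. Let $K\to\infty$ and then $m\to\infty$. ∎
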